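\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\bf A sharp curvature--volume inequality in every dimension, with applications to the $L^1$TV functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Omega\subset\R^n$ be a bounded open set with smooth boundary, principal curvatures $\kappa_i$ and mean curvature $H=\sum\kappa_i$. For $p\ge\max(2,n-1)$ we prove that
\[
\Big(\int_{\partial\Omega}H\Big)_+^{p+1}\le\big(n(n-1)|\Omega|\big)^{p-1}\Big(\int_{\partial\Omega}\sum_i|\kappa_i|^p\Big)^2,
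\]
with equality only for disjoint unions of equal balls. If $H\ge0$, every $p\ge2$ is allowed. The case $n=p=2$ contains the elastic isoperimetric inequality of Bucur--Henrot and Ferone--Kawohl--Nitsch. For the $L^1$TV functional $\Per(\Sigma)+\lambda|\Sigma\vartriangle\Omega|$, the result says that such a shape is not erased when an average of its radii of curvature exceeds Vixie's critical radius $n/\lambda$. We also show that the boundary of any \emph{local} minimizer lies within $Cn^{3/2}(\log n)/\lambda$ of $\partial\Omega$, and that this is optimal up to the logarithm.
\end{abstract}

\section{Introduction}

A variational method for cleaning an image must decide which shapes to keep. For a binary image with support $\Omega\subset\R^n$, the $L^1$TV method of Chan and Esedo\={g}lu~\cite{CE} decides by minimizing
\begin{equation}\label{eq:E}
E(\Sigma)=\Per(\Sigma)+\lambda|\Sigma\vartriangle\Omega|.
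\end{equation}
Vixie~\cite{V} showed that the radius $n/\lambda$ governs the outcome. A ball of this radius inside $\Omega$ can be added to any competitor without raising the energy, while an isolated smaller ball is erased. Applied repeatedly, starting from the empty set, his comparison gives
\begin{equation}\label{eq:balls}
\Per(\Omega)\le\frac nR\,|\Omega|
\end{equation}
for every bounded union $\Omega$ of balls of radius $R$.

In this paper we ask what remains when we know only how $\partial\Omega$ is curved. Curvature does not supply balls, since a shape can have arbitrarily thin parts with nearly flat faces. We show that~(\ref{eq:balls}) nevertheless holds, with the same constant, when $R$ is a suitable average radius of curvature.

In the plane this leads to the elastic isoperimetric inequality
\begin{equation}\label{eq:plane}
|\Omega|\Big(\int_{\partial\Omega}\kappa^2\Big)^2\ge4\pi^3 .
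\end{equation}
For convex sets it follows from work of Gage~\cite{G}. For simply connected sets it was proved by Bucur and Henrot~\cite{BH} and by Ferone, Kawohl and Nitsch~\cite{FKN}. As far as we know, no sharp version was available for $n>2$. Our proof compares the volumes of two regions near the centers of the maximal balls in $\Omega$. The comparison can be localized, and it then gives information about local minimizers of~(\ref{eq:E}), which cannot be tested by adding a whole ball.

Section~\ref{sec:results} states the results. Section~\ref{sec:balls} sets up the volume comparison and Section~\ref{sec:proof} proves the sharp inequality. Section~\ref{sec:high} treats the exponent $2$ for arbitrary shapes when $n>3$, where we lose a factor smaller than $2$. Section~\ref{sec:local} deals with local minimizers. We return to earlier work in Section~\ref{sec:disc}.

\section{Main Results}\label{sec:results}

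Informally, the two main results are these.
\begin{enumerate}
\item[(1)] A shape with a given total mean curvature cannot have both small volume and small bending energy, and balls are the extreme case.
\item[(2)] For local minimizers, the role of $n/\lambda$ is taken by a radius of order $n^{3/2}/\lambda$, up to a logarithm.
\end{enumerate}

Throughout, $n\ge2$ and $m=n-1$. A \emph{smooth shape} is a nonempty bounded open set with $C^\infty$ boundary. It need not be connected. We write $\nu$ for its outer normal, $A=D\nu$ for the second fundamental form, $\kappa_1,\dots,\kappa_m$ for the eigenvalues of $A$, and $H=\sum\kappa_i$. Integrals over hypersurfaces are taken with respect to $\mathcal H^m$. Put
\[
T(\Omega)=\int_{\partial\Omega}H,\qquad W_p(\Omega)=\int_{\partial\Omega}\sum_i|\kappa_i|^p .
\]

\begin{thm}\label{th:main}
Let $2\le p<\infty$ and let $\Omega\subset\R^n$ be a smooth shape. Assume that $p\ge n-1$, or that $H\ge0$ on $\partial\Omega$. Then
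\begin{equation}\label{eq:main}
T(\Omega)_+^{\,p+1}\le\big(n(n-1)|\Omega|\big)^{p-1}\,W_p(\Omega)^2 .
\end{equation}
Equality holds if and only if $\Omega$ is a union of equal balls with disjoint closures.
\end{thm}

In particular, every smooth shape in $\R^3$, of any topology, satisfies
\[
\Big(\int_{\partial\Omega}H\Big)^3\le6\,|\Omega|\Big(\int_{\partial\Omega}|A|^2\Big)^2 .
\]

When $T(\Omega)>0$, define the average radius
\[
R_p(\Omega)=\frac{T(\Omega)}{m\Per(\Omega)}\Big(\frac{T(\Omega)}{W_p(\Omega)}\Big)^{2/(p-1)} .
\]
A ball of radius $R$ has $R_p=R$, and~(\ref{eq:main}) is exactly~(\ref{eq:balls}) with $R=R_p(\Omega)$. Every minimizer of~(\ref{eq:E}) satisfies $\lambda|\Sigma\vartriangle\Omega|\le E(\Omega)=\Per(\Omega)$, so we obtain the following.

\begin{cor}
Under the hypotheses of Theorem~\ref{th:main}, if $T(\Omega)>0$, every minimizer $\Sigma$ of~(\ref{eq:E}) satisfies
\[
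|\Sigma\vartriangle\Omega|\le\frac{n}{\lambda R_p(\Omega)}\,|\Omega| .
\]
Hence the empty set is not a minimizer if $R_p(\Omega)>n/\lambda$. Balls show that this threshold cannot be lowered.
\end{cor}

We call a set $\Sigma$ of finite energy a \emph{local minimizer} if there is $\delta>0$ such that $E(\Sigma)\le E(\Sigma')$ whenever $|\Sigma\vartriangle\Sigma'|<\delta$. Its boundary $\partial\Sigma$ means the support of $D\chi_\Sigma$.

\begin{thm}\label{th:local}
There are absolute constants $C_0,c_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $\Omega\subset\R^n$ be measurable and let $\Sigma$ be a local minimizer of~(\ref{eq:E}). If the ball of radius $C_0n^{3/2}(\log n)/\lambda$ about $x_0$ lies in $\Omega$ or in $\Omega^c$, then $x_0\notin\partial\Sigma$.
\item[(b)] For each $n\ge3$ there are a bounded open set $\Omega$, a smooth local minimizer $\Sigma$ and a point $x_0\in\partial\Sigma$ such that $\Omega$ contains the ball of radius $c_0n^{3/2}/\lambda$ about $x_0$.
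\end{enumerate}
\end{thm}

\begin{rem}
For a simply connected planar shape $T=2\pi$, so $p=2$ gives~(\ref{eq:plane}). Letting $p\to\infty$ shows that in every dimension $|\kappa_i|\le1$ implies $T(\Omega)\le n(n-1)|\Omega|$.
\end{rem}

\begin{rem}
For $p=2$, $n>3$ and $H$ of variable sign, we do not prove the sharp constant. See Theorem~\ref{th:high}.
\end{rem}

\section{Inscribed Balls}\label{sec:balls}

Let $F\subset\R^n$ be open, let $d=\dist(\cdot,\partial F)$, and let $\Pi(z)$ be the set of points of $\partial F$ nearest to $z$. Let $M$ be a relatively open part of $\partial F$, near each point of which $\partial F$ is a smooth hypersurface with $F$ on one side.

\begin{defin}
For $x\in M$, the \emph{inscribed radius} is
\[
w=w(x)=\sup\{s>0:\ d(x-s\nu(x))=s\}.
\]
If $w<\infty$, the \emph{center} of $x$ is $\hat x=x-w\nu(x)$. We put
\[
J(s)=\prod_{i=1}^m(1-s\kappa_i(x)).
\]
The same product with the factor $i$, or the factors $i$ and $j$, omitted is denoted $J_i(s)$ or $J_{ij}(s)$. A function of $s$ written without its argument is evaluated at $s=w$.
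\end{defin}

The function $w$ is Borel and locally bounded away from zero, and $\kappa_i\le1/w$. For $0<s<w$, the only nearest point of $x-s\nu$ is $x$. Conversely, a point of $F$ with a nearest point $x\in M$ has the form $x-s\nu$ with $s\le w$. The centers form a null set, being the image of the graph of $w$ under a smooth map. Therefore
\begin{equation}\label{eq:rays}
\int_Ff=\int_M\int_0^wf(x-s\nu)\,J(s)\,ds
\end{equation}
for every Borel $f\ge0$ that vanishes at the points having no nearest point in $M$.

\begin{defin}
A point $x\in M$ is \emph{paired} if $w<\infty$, the set $\Pi(\hat x)$ consists of exactly two points $x,x^*\in M$, and $J>0$ at both. The set of paired points is $M_2$.
\end{defin}

\begin{lem}\label{lem:paired}
Almost every $x\in M$ with $w<\infty$, $J>0$ and $\Pi(\hat x)\subset M$ is paired.
\end{lem}

\noindent{\bf Proof:}
We use the two-point function of Andrews~\cite{An} and Brendle~\cite{B}. Where $w$ is finite,
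\[
\frac1{w(x)}=\sup_{y\in\partial F\setminus\{x\}}\mu_y(x),\qquad \mu_y(x)=\frac{2(x-y)\cdot\nu(x)}{|x-y|^2}.
\]
Suppose $J>0$ at $x_0$, so that every $\kappa_i(x_0)<1/w(x_0)$. By Taylor's formula there are $\mu_1<1/w(x_0)$ and a neighborhood $U$ of $x_0$ such that $\mu_y(x)\le\mu_1$ for distinct $x,y\in U\cap\partial F$. For $x$ near $x_0$ the supremum can therefore be restricted to $y\notin U$, and it is attained. These functions $\mu_y$ are uniformly bounded in $C^2$ near $x_0$. So $1/w$ is semiconvex there, and by Alexandrov's theorem it is twice differentiable almost everywhere.

Let $x$ be such a point, satisfying the hypotheses of the lemma. Choose a smooth function $\mu\ge1/w$ near $x$ with equality at $x$. Let $y\in\Pi(\hat x)\setminus\{x\}$; this set is nonempty because the supremum is attained. The function
\[
Z(x',y')=\tfrac12\mu(x')|x'-y'|^2-(x'-y')\cdot\nu(x')
\]
on $M\times M$ has a local minimum at $(x,y)$. Differentiating in $x'$ gives
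\begin{equation}\label{eq:first}
\tfrac12|x-y|^2\nabla\mu+(\mu-A_x)(x-y)^{\rm tan}=0 .
\end{equation}
Since $\mu-A_x$ is invertible, this determines the tangential part of $(x-y)/|x-y|^2$. Its normal part is $\mu/2$. Hence $y$ is unique.

Let $\mathcal R$ be the reflection in $(x-y)^\perp$. It exchanges $\nu(x)$ and $\nu(y)$, and so maps $T_yM$ onto $T_xM$. By~(\ref{eq:first}), the mixed block of the Hessian of $Z$ is
\[
(v,v')\mapsto-\big((\mu-A_x)v\big)\cdot\mathcal Rv',
\]
which is nondegenerate. A positive semidefinite matrix with an invertible off-diagonal block has positive definite diagonal blocks. The $y'y'$ block is $\mu-A_y$, so $J>0$ at $y$. $\blacksquare$

\bigskip

For a paired point put
\[
e=\frac{x-x^*}{|x-x^*|},\qquad \bar\nu=\frac{\nu(x)+\nu(x^*)}2,\qquad a_i=(e\cdot e_i)^2,\qquad a=\sum_ia_i,
\]
where the $e_i$ are measurably chosen orthonormal principal directions at $x$. Then
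\begin{equation}\label{eq:nubar}
\bar\nu\cdot e=0,\qquad \bar\nu\cdot\nu(x)=\bar\nu\cdot\nu(x^*)=|\bar\nu|^2=a .
\end{equation}
At a point with $J=0$, put $\bar\nu=0$, put $a_i=1$ for one index with $w\kappa_i=1$, and let the other $a_j$ vanish. In both cases $a_i\ge0$ and $|\bar\nu|^2\le a\le1$.

\begin{lem}\label{lem:key}
Let $\psi\in C^1_c(\R^n)$ and $\eta\in C^1[0,\infty)$ be nonnegative, with $\eta=0$ on $[t,\infty)$. Assume that $\Pi(z)\subset M$ for all $z\in\overline F\cap\supp\psi$ with $d(z)\le t$. Put
\[
Q=-\eta J'-\sum_ia_i\big(\eta'J+2\eta\kappa_iJ_i\big).
\]
Then
\begin{equation}\label{eq:key}
\int_{M\cap\{w<t\}}\Big(\psi(\hat x)\,Q+\eta J\,\nabla\psi(\hat x)\cdot\bar\nu\Big)\le0 .
\end{equation}
\end{lem}

\noindent{\bf Proof:}
The points $z$ in the hypothesis form a compact set. It has a compact neighborhood $K$ in $\overline F$ all of whose nearest points lie in a compact set $M'\subset M$. Fix a nonnegative $f\in C_c^\infty(F)$ supported in the interior of $K$.

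\emph{Step 1: a volume inequality.} For small $\epsilon>0$ let
\[
S_\epsilon(z)=(1-\epsilon)z+\epsilon\operatorname{conv}\Pi(z).
\]
Nearest points satisfy $(q-q')\cdot(z-z')\ge0$ for $q\in\Pi(z)$ and $q'\in\Pi(z')$, and this passes to convex hulls. So the sets $S_\epsilon(z)$ are pairwise disjoint.

Let $N$ be the set of centers of paired points. For $z\in N$ the set $S_\epsilon(z)$ is a segment. A point $x-s\nu$ with $s<(1-\epsilon)w$ is $S_\epsilon(z)$ for a point $z$ with a single nearest point, so it lies on none of these segments. By~(\ref{eq:rays}),
\begin{equation}\label{eq:vol}
\int_M\int_{(1-\epsilon)w}^{w}f(x-s\nu)J(s)\,ds\ \ge\ \int_{\bigcup_{z\in N}S_\epsilon(z)}f .
\end{equation}
Points with $w=\infty$ contribute nothing. For small $\epsilon$, only centers in $K$ contribute to either side. From now on $f$ and $\nabla f$ are evaluated at $\hat x$. The left side of~(\ref{eq:vol}) equals
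\begin{equation}\label{eq:left}
\epsilon\int_MwJf+\frac{\epsilon^2}2\int_Mw^2\big(J\,\nabla f\cdot\nu-fJ'\big)+O(\epsilon^3).
\end{equation}

\emph{Step 2: the segments.} Near $\hat x\in N$ we have $d=\min(d_+,d_-)$, where $d_\pm$ are the distances to the sheets of $M$ through $x$ and $x^*$. These are smooth because $J>0$ at both points. Thus $N$ is locally the smooth hypersurface $\{d_+=d_-\}$, with normal $e$.

Let $\pi_\pm$ be the projections to the two sheets. The matrix $D\pi_+$ equals $(I-wA)^{-1}$ on $T_xM$ and vanishes on $\nu$. So $\pi_+:N\to M$ has Jacobian $(\nu\cdot e)/J=|x-x^*|/(2wJ)$, and
\begin{equation}\label{eq:cov}
\int_N\frac{h(x)+h(x^*)}2\,|x-x^*|=\int_{M_2}h\,wJ
\end{equation}
whenever $h\ge0$ or $h\,wJ$ is integrable.

Let $B_\pm\ge0$ be the compressions of $D\pi_\pm$ to $e^\perp$. The segments are parametrized by $(1-\epsilon)z+\epsilon(\sigma\pi_+(z)+(1-\sigma)\pi_-(z))$, with $z\in N$ and $0\le\sigma\le1$. With $B_\sigma=\sigma B_++(1-\sigma)B_-$, the Jacobian is
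\[
\epsilon|x-x^*|\det\big((1-\epsilon)I+\epsilon B_\sigma\big)\ \ge\ \epsilon|x-x^*|\big((1-\epsilon)^m+(1-\epsilon)^{m-1}\epsilon\tr B_\sigma\big).
\]
We also have
\[
J\tr B_+=\sum_i(1-a_i)J_i=mJ-wJ'-\sum_ia_iJ_i,
\]
which is bounded on $M'$. Expanding $f$, integrating in $\sigma$ and using~(\ref{eq:cov}), we find that the right side of~(\ref{eq:vol}) is at least
\begin{equation}\label{eq:right}
\epsilon\int_{M_2}wJf+\epsilon^2\int_{M_2}\Big(w^2J\,\nabla f\cdot\nu-w^2fJ'-wf\sum_ia_iJ_i\Big)+O(\epsilon^3).
\end{equation}

\emph{Step 3: second order terms.} By Lemma~\ref{lem:paired}, $J=0$ at almost every unpaired point whose center is in $K$. So the terms of order $\epsilon$ in~(\ref{eq:left}) and~(\ref{eq:right}) agree, and we may compare the terms of order $\epsilon^2$. Where $J=0$ we have $\sum a_iJ_i=-wJ'$. By~(\ref{eq:cov}) we may replace $\nu$ by $\bar\nu$ in the gradient term. The result is
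\begin{equation}\label{eq:smooth}
\int_M\Big(w^2J\,\nabla f\cdot\bar\nu-w^2fJ'-2wf\sum_ia_iJ_i\Big)\le0 .
\end{equation}

Now take $f=\psi\,\eta(d)/d^2$ on $F$, cut off smoothly in $d$ below the level $\frac12\inf_{M'}w$. This is a Lipschitz function, and we apply~(\ref{eq:smooth}) to its mollifications. At a point of $N$, both $d_+$ and $d_-$ have derivative $-a$ in the direction $\bar\nu$, by~(\ref{eq:nubar}). The derivatives of the mollifications in this direction therefore converge boundedly to
\[
\frac{\eta}{w^2}\nabla\psi\cdot\bar\nu-a\psi\Big(\frac{\eta'}{w^2}-\frac{2\eta}{w^3}\Big).
\]
Since $J_i-J=w\kappa_iJ_i$, the limit of~(\ref{eq:smooth}) is~(\ref{eq:key}). $\blacksquare$

\section{The Comparisons: proof of Theorem~\ref{th:main}}\label{sec:proof}

Put
\[
c=\frac{p+1}{p-1}\in(1,3],\qquad g(\kappa)=(c-1)|\kappa|^p-c\kappa,\qquad \eta(s)=c(1-s)_+^2 .
\]
For this weight, $-\eta'J-2\eta\kappa_iJ_i=2c(1-w)(1-\kappa_i)J_i$ when $w\le1$. The theorem reduces to the following inequality between numbers.

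\begin{lem}\label{lem:point}
Let $0<w\le1$ and $\kappa_1,\dots,\kappa_m\le1/w$. Suppose that $H=\sum\kappa_i\ge0$, or that $p\ge m$. Then
\[
G_0=mn\int_0^wJ+\sum_ig(\kappa_i)-\eta J'\qquad\text{and}\qquad G_i=G_0+2c(1-w)(1-\kappa_i)J_i
\]
are nonnegative, and they are positive unless $\kappa_1=\dots=\kappa_m=1$.
\end{lem}

\noindent{\bf Proof:}
If $\kappa_i\le1$ then $G_i\ge G_0$. So it suffices to treat $G=G_0$, and $G=G_1$ with $\kappa_1>1$.

\emph{Step 1: one nonnegative curvature.} For $m=1$ and $\kappa\ge0$, the quantity $G_0$ is
\begin{align*}
\gamma(\kappa)&=2w-\kappa w^2+g(\kappa)+\eta\kappa\\
&=(c-1)\big[\kappa^p+\kappa w^2-w\big((p+1)\kappa-p+1\big)\big]\\
&\ge(c-1)\,w\big[2\kappa^{(p+1)/2}-(p+1)\kappa+p-1\big].
\end{align*}
By Bernoulli's inequality the last bracket is nonnegative and vanishes only at $\kappa=1$. For $\kappa>1$, the quantity $G_1$ is
\[
\gamma_1(\kappa)=(c-1)\big[\kappa w^2-2w+\kappa^p-(p+1)(\kappa-1)\big].
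\]
We have $\kappa w^2-2w\ge-1/\kappa$ and $\kappa^p\ge1+p(\kappa-1)+\frac12p(p-1)(\kappa-1)^2$. Hence
\begin{equation}\label{eq:gamma1}
\gamma_1(\kappa)\ge(\kappa-1)^2\Big(p-\frac{c-1}\kappa\Big)\ge\frac{2(\kappa-1)^3}{\kappa}>0 .
\end{equation}

\emph{Step 2: all curvatures nonnegative.} We claim that
\begin{equation}\label{eq:split}
G_0=\sum_iJ_i\,\gamma(\kappa_i)+\sum_{i\ne j}\big(1+\kappa_jg(\kappa_i)\big)\int_0^wJ_{ij}.
\end{equation}
The terms containing $\eta$ agree, since $-J'=\sum\kappa_iJ_i$. The remaining terms agree at $w=0$. On the right, their derivative in $w$ is
\[
2mJ+\sum_{i\ne j}J_{ij}(1-2w\kappa_j+w^2\kappa_i\kappa_j)=2mJ+m(m-1)J=mnJ,
\]
which proves the claim. For $G_1$, replace $\gamma(\kappa_1)$ by $\gamma_1(\kappa_1)$ in~(\ref{eq:split}). The coefficients for $(i,j)$ and $(j,i)$ add up to
\[
(c-1)\big[p-1+\kappa_i^p\kappa_j+\kappa_i\kappa_j^p-(p+1)\kappa_i\kappa_j\big].
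\]
By the weighted arithmetic--geometric mean inequality this is nonnegative, and it vanishes only if $\kappa_i=\kappa_j=1$. Together with Step 1, this proves the lemma when no curvature is negative.

\emph{Step 3: separating the negative curvatures.} Let the negative curvatures be $-k_1,\dots,-k_\ell$, with $\ell\ge1$. Write $J=J^+Y$, where $Y(s)=\prod(1+sk_j)$, and put
\[
\Gamma=\sum_jg(-k_j)=\sum_j\big(ck_j+(c-1)k_j^p\big).
\]
Let $G^+$ be the quantity $G$ formed from the $m-\ell$ nonnegative curvatures alone, so $G^+\ge0$ by Step 2. (If $\ell=m$, then $J^+=1$ and $G^+=0$.) Let $D$ be its part that contains neither the integral nor $g$. Thus $D=-\eta(J^+)'$ if $G=G_0$, and $D=-\eta(J^+)'+2c(1-w)(1-\kappa_1)J_1^+$ if $G=G_1$. Since $Y\ge1$ and $mn\ge(m-\ell)(m-\ell+1)+\ell(\ell+1)$,
\begin{equation}\label{eq:neg}
G\ge\Gamma+\ell(\ell+1)\int_0^wJ^+Y+(Y-1)D-\eta J^+Y' .
\end{equation}

If $G=G_0$, then $D\ge0$; in this case set $b=0$ and $\theta=J^+$. If $G=G_1$, set $b=w\kappa_1$ and $\theta=J_1^+$. Then $D\ge L\theta$, where
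\[
L=\eta\kappa_1+2c(1-w)(1-\kappa_1)=-\eta\kappa_1+2c(1-w)(1-b)\ge-\eta\kappa_1 .
\]
In both cases $b,\theta\in[0,1]$ and $J^+(s)\ge\theta(1-bs/w)$ on $[0,w]$. Hence
\begin{equation}\label{eq:neg2}
G\ge\Gamma+\theta\Big\{\ell(\ell+1)\int_0^w\Big(1-\frac{bs}w\Big)Y(s)\,ds-\eta\Big[(1-b)Y'+b\,\frac{Y-1}w\Big]\Big\}.
\end{equation}

\emph{Step 4: the case $p\ge m$.} Let
\[
\Psi(v)=\ell(\ell+1)\int_0^vY-\eta(v)Y'(v).
\]
As $\eta$ is nonincreasing, the expression in braces in~(\ref{eq:neg2}) is at least $(1-b)\Psi(w)+\frac bw\int_0^w\Psi$. It is therefore enough to show that $\Psi(v)>-\Gamma$ for $0<v\le1$.

Define $k>0$ by $Y(v)=(1+kv)^\ell$. Concavity of $Y^{1/\ell}$ gives
\[
Y(s)\ge(1+ks)^\ell\ \text{ on }[0,v],\qquad Y'(v)\le\ell k(1+kv)^{\ell-1},\qquad \ell k\le\sum k_j .
\]
By Jensen's inequality, $\Gamma\ge\ell(ck+(c-1)k^p)$. Put $y=1+kv$ and $z=k+1-y\ge0$. Our task becomes
\begin{equation}\label{eq:scalar}
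y^{\ell-1}(cz^2-y^2)<ck^2-1+(c-1)k^{p+1}.
\end{equation}
If $cz^2\le y^2$, the left side is at most $cz^2-y^2\le ck^2-1$. Otherwise, since $\ell\le p$, it is at most $f(y)=y^{p-1}(cz^2-y^2)$. We have $f(1)=ck^2-1$ and
\[
f'(y)\le(p+1)y^{p-2}(z^2-y^2)=(p+1)(k+1)\,y^{p-2}(k+1-2y).
\]
If $k\le1$, then $f(y)\le f(1)$. If $k>1$, substitute $u=2y-1\ge y$ to get
\[
f(y)-f(1)\le\frac{(p+1)(k+1)}2\int_0^ku^{p-2}(k-u)\,du\le\frac{(p+1)k^{p+1}}{p(p-1)}<(c-1)k^{p+1}.
\]
This proves~(\ref{eq:scalar}).

\emph{Step 5: the case $H\ge0$.} Put $K=\sum k_j$. Then $\Gamma>cK$ and $(Y-1)/w\le Y'\le KY$. From $1-x\le e^{-x}$ we get $J\le1$ and $J_1\le e^{w(\kappa_1-H)}$.

If $D\ge0$, then~(\ref{eq:neg}) gives $G\ge\Gamma-\eta JK>0$. If $G=G_1$ and $H\ge\kappa_1$, then~(\ref{eq:neg2}) gives $G\ge\Gamma-\eta J_1K>0$.

There remains the case $G=G_1$, $L<0$ and $S:=\kappa_1-H\in(0,\kappa_1]$. Here $m\ge2$, and
\[
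G=mn\int_0^wJ+\sum_ig(\kappa_i)+LJ_1-\eta(1-b)J_1' .
\]
From $J(s)\ge(1-s/w)^m$ we get $mn\int_0^wJ\ge2w$. Also $\sum_{i\ge2}g(\kappa_i)>cS$. Since $\kappa_iJ_{1i}\ge\kappa_iJ_1$, we have $J_1'\le SJ_1\le Se^b$. Finally, convexity of the exponential gives
\[
L(J_1-1)\ge-\eta\kappa_1(e^{wS}-1)\ge-\eta S(e^b-1).
\]
Recalling that $\gamma_1(\kappa_1)=2w-\kappa_1w^2+g(\kappa_1)+L$, we obtain
\[
G>\gamma_1(\kappa_1)+cS-\eta S\big((2-b)e^b-1\big).
\]
Now $(2-b)e^b\le2+b$. Also $(1-w)^2(1+b)\le1+b-2w$, because $w\le b$ and $w\le1$. Therefore
\[
G>\gamma_1(\kappa_1)-cSw(\kappa_1-2)\ge\gamma_1(\kappa_1)-3(\kappa_1-2)_+ .
\]
This is nonnegative, since for $\kappa_1\ge2$ the bound~(\ref{eq:gamma1}) gives $\gamma_1\ge(\kappa_1-1)^2\ge4(\kappa_1-2)$. $\blacksquare$

\bigskip

\noindent{\bf Proof of Theorem~\ref{th:main}:}
Apply Lemma~\ref{lem:key} with $F=\Omega$, $M=\partial\Omega$ and $\psi=1$ near $\overline\Omega$. It gives $\int_MQ\le0$, where $Q=0$ if $w\ge1$. By~(\ref{eq:rays}),
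\[
mn|\Omega|+\int_M\sum_ig(\kappa_i)\ \ge\ \int_M\Big(mn\int_0^{\min(w,1)}J+\sum_ig(\kappa_i)+Q\Big).
\]
The last integrand is the convex combination $(1-a)G_0+\sum a_iG_i$, evaluated at $\min(w,1)$. By Lemma~\ref{lem:point} the left side is nonnegative. It vanishes only if $A=I$ on $M$, that is, only if $\Omega$ is a union of unit balls with disjoint closures.

Applying this to $\Omega/t$ we get, for every $t>0$,
\begin{equation}\label{eq:add}
(p+1)\,t^2\,T(\Omega)\le(p-1)\,mn\,|\Omega|+2\,t^{p+1}W_p(\Omega).
\end{equation}
If $T>0$, the choice $t^{p-1}=T/W_p$ gives~(\ref{eq:main}), and equality forces all components to be balls of radius $t$. If $T\le0$ the inequality is strict. Unions of equal balls give equality by direct computation. $\blacksquare$

\section{The Case $n>3$, $p=2$}\label{sec:high}

For $n>3$ and $p=2$, Lemma~\ref{lem:point} fails without a hypothesis on $H$. When all curvatures equal $-k$, the term $\eta J'$ grows like $k^m$ and can dominate. Slicing recovers the inequality at the cost of a constant.

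\begin{thm}\label{th:high}
Every smooth shape $\Omega\subset\R^n$, $n>3$, satisfies
\[
T(\Omega)_+^3\le\frac6\pi\,(n-1)^2\,|\Omega|\,W_2(\Omega)^2 .
\]
\end{thm}

\noindent{\bf Proof:}
Let $\Lambda$ be a three-dimensional subspace, and let $s(x)$ be the length of the projection of $\nu(x)$ to $\Lambda$. By Sard's theorem, almost every translate of $\Lambda$ meets $\Omega$ in a smooth shape or not at all. The second fundamental form of the slice is $A_\Lambda/s$, where $A_\Lambda$ is the restriction of $A$ to $\Lambda\cap T_x\partial\Omega$. The coarea factor of the projection $\partial\Omega\to\Lambda^\perp$ is $s$. Integrating~(\ref{eq:add}) over the slices gives
\[
3t^2\int_{\{s>0\}}\tr A_\Lambda\le6|\Omega|+2t^3\int_{\{s>0\}}\frac{|A_\Lambda|^2}{s}.
\]

Now choose $\Lambda$ uniformly at random. At each $x$, the plane $\Lambda\cap T_x\partial\Omega$ is uniformly distributed and independent of $s$. So $\tr A_\Lambda$ has mean $2H/m$, and $|A_\Lambda|^2$ has mean at most $2|A|^2/m$. The variable $s^2$ has the beta distribution with parameters $\frac32$ and $\frac{n-3}2$, so $1/s$ has mean
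\[
\frac{\Gamma(n/2)}{\Gamma(3/2)\,\Gamma(m/2)}\le\sqrt{\frac{2m}\pi}.
\]
Averaging and optimizing in $t$ completes the proof. $\blacksquare$

\section{Local Minimizers: proof of Theorem~\ref{th:local}}\label{sec:local}

By scaling we take $\lambda=1$.

\bigskip

\noindent{\bf Proof of (a):}
Passing to complements leaves $E$ unchanged. So suppose that $x_0=0\in\partial\Sigma$ and $B_R\subset\Omega$, with $R>3$. We will bound $R$.

On small balls, $\Sigma$ minimizes perimeter up to the error $|\Sigma\vartriangle\Sigma'|$. We use the following standard consequences (\cite[Chapters 21, 26--28]{Ma}, \cite[\S\S17, 36]{S}).
\begin{itemize}
\item The set $\Sigma$ can be taken open, with topological boundary $\partial\Sigma$, and $\mathcal H^m(\partial\Sigma\cap B_r(y))\le C(n)r^m$ for small $r$.
\item The boundary is a $C^1$ hypersurface outside a closed singular set, which is empty for $n<8$ and has dimension at most $n-8$ otherwise.
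\item A boundary point touched by a ball contained in $\Sigma$ is regular, since a minimizing cone contained in a half-space is flat.
\item The regular part $M$ of $\partial\Sigma\cap B_R$ is smooth, with $H=1$. By the monotonicity formula, $V(r):=\mathcal H^m(M\cap B_r)$ satisfies $V(1)\ge\omega_m/e$, where $\omega_m$ is the volume of the unit ball in $\R^m$.
\end{itemize}
The second variation gives
\begin{equation}\label{eq:stable}
\int_M|A|^2\varphi^2\le\int_M|\nabla\varphi|^2
\end{equation}
for Lipschitz $\varphi$ with compact support in $B_R$. Here the singular set is removed in the usual way. Cover its part in $\supp\varphi$ by balls $B_{r_j}(y_j)$ with $\sum r_j^{m-2}$ small. Then multiply $\varphi$ by a smooth cutoff $\zeta$ that vanishes near this part, equals $1$ outside $\bigcup B_{3r_j}(y_j)$, and satisfies $|\nabla\zeta|^2\le C\sum r_j^{-2}\chi_{B_{3r_j}(y_j)}$.

\emph{Step 1: a local inequality.} Take $0<t\le s\le1$ and $\rho>0$ with $\rho+4s<R$. Let $\varphi$ be smooth, with $0\le\varphi\le1$, equal to $1$ on $B_{\rho+s}$, supported in $B_{\rho+2s}$, and with $|\nabla\varphi|\le2/s$. We apply Lemma~\ref{lem:key} to $F=\Sigma$, with $\psi=\varphi^2$ and $\eta=(1-w/t)_+^2$.

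This is justified by first using $\varphi\zeta$ in place of $\varphi$. If $\hat x\in B_{3r_j}(y_j)$, then $|x-\hat x|\le3r_j$, so $x\in B_{6r_j}(y_j)$. Hence $\int_M|\nabla\zeta(\hat x)|^2\le C\sum r_j^{m-2}$, which tends to zero.

Since $H=1$, we have $J\le1$, $J_i\le e$ and $-J'\ge HJ=J$. For $w<t$ we have $-\eta'=2\sqrt\eta/t$, and
\[
\frac{\sqrt\eta}tJ-2\eta\kappa_iJ_i=\sqrt\eta\,J_i\Big(\frac1t-2\kappa_i+\frac{w\kappa_i}t\Big)\ge-3t\kappa_i^2 .
\]
Thus $Q\ge\eta J+a\sqrt\eta\,J/t-3t|A|^2$. The middle term absorbs the gradient term in~(\ref{eq:key}), because
\[
2\eta J\varphi|\nabla\varphi|\sqrt a\le\frac{a\sqrt\eta\,J}t\varphi^2+t|\nabla\varphi|^2 .
\]
We conclude that
\begin{equation}\label{eq:loc}
\int_{M\cap B_\rho}\eta J\le t\int_{M\cap B_{\rho+3s}}\Big(3|A|^2+\frac4{s^2}\Big).
\end{equation}

\emph{Step 2: an area bound.} Each point of $M\cap B_\rho$ satisfies at least one of
\[
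w>t/2,\qquad mt^2|A|^2>1,\qquad \eta J\ge1/8 .
\]
Indeed, if the first two fail, then $\eta\ge1/4$ and $J\ge1-w\sum(\kappa_i)_+\ge1/2$. Where $w>t/2$ we have $\int_0^{t/2}J\ge t/(2n)$. By~(\ref{eq:rays}), such points have total area at most $(2n/t)|B_{\rho+s}|$. By~(\ref{eq:stable}), $\int_{M\cap B_{\rho+3s}}|A|^2\le V(\rho+4s)/s^2$. Together with~(\ref{eq:loc}) this gives
\[
V(\rho)\le\frac{2n}t|B_{\rho+s}|+\frac{mt^2+56t}{s^2}\,V(\rho+4s).
\]
With $t=s^2/(1000m)$ the last coefficient is less than $1/16$. We iterate from $\rho=r$, using $s=2^{-j-3}$ for $j=0,1,\dots$. Since $V(r+1)$ is finite,
\begin{equation}\label{eq:area}
V(r)\le Cn^2\,\omega_n(r+1)^n\qquad(0<r<R-1),
\end{equation}
where $C$ is absolute.

\emph{Step 3: growth.} In~(\ref{eq:stable}), take $\varphi=1$ on $B_r$, decreasing linearly to zero at radius $r+\sqrt m$. As $|A|^2\ge1/m$, we get $V(r+\sqrt m)\ge2V(r)$ whenever $r+\sqrt m<R$. Hence
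\[
2^{(R-3)/\sqrt m-1}\,\frac{\omega_m}e\le V(R-2)\le Cn^2\omega_nR^n .
\]
Since $\omega_n\le2\omega_m$, this forces $R<C_0n^{3/2}\log n$ for a suitable absolute constant $C_0$. $\blacksquare$

\bigskip

\noindent{\bf Proof of (b):}
Let $k=\lfloor m/2\rfloor$, $l=m-k$ and $L=l\sqrt k/5$. Write points of $\R^n$ as $(y,z)\in\R^{k+1}\times\R^l$. The piece of cylinder
\[
P=\{|y|=k,\ |z|\le L\}
\]
has $H=1$ and $|A|^2=1/k$.

We extend $P$ to the boundary of a smooth shape $\Sigma$ with $|H|<1$ off $P$. Start with $\{|y|<r(|z|)\}$, where $r=k$ on $[0,L]$. Beyond $L$, let $r$ be convex and strictly increasing until it reaches $2k$. On this part $H<1$. Then let $r$ increase to a large constant. Keep $r'$ and $r''$ small throughout, and close the tube far away with a dilated smooth cap.

Choose $x_0=(y_0,0)\in P$, and put $B=B_{L/2}(x_0)$ and $\Omega=\Sigma\cup B$. The radius $L/2$ is at least $c_0n^{3/2}$. It remains to prove that $\Sigma$ is a local minimizer.

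By Cheeger's inequality, the first Dirichlet eigenvalue of the ball of radius $2L$ in $\R^l$ is at least $l^2/(16L^2)>1/k$. Extending its eigenfunction from $P$, we obtain a smooth $u>0$ on $\partial\Sigma$ with $-\Delta u-|A|^2u>0$ on $P$. The surfaces $\{x+su(x)\nu(x)\}$, for small $|s|$, foliate a neighborhood of $\partial\Sigma$. Their unit normal field $\xi$ satisfies
\[
\dv\xi=H+s(-\Delta u-|A|^2u)+O(s^2).
\]
Put $h=2\chi_\Omega-1$. Close to $\partial\Sigma$ we then have $\dv\xi<1$ in $\Sigma$, $\dv\xi>1$ in $\overline B\setminus\overline\Sigma$, and $\dv\xi>-1$ everywhere. In particular,
\begin{equation}\label{eq:sign}
\dv\xi\le h\ \text{ in }\Sigma,\qquad \dv\xi\ge h\ \text{ outside }\overline\Sigma .
\end{equation}

Multiply $\xi$ by a smooth cutoff that equals $1$ exactly on a thin closed tubular neighborhood of $\partial\Sigma$. By the strict inequalities above, (\ref{eq:sign}) now fails only within a compact set disjoint from that neighborhood. Enclose this set in a smooth bounded open set $O$ on which $|\xi|\le1-\beta$ for some $\beta>0$.

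We have $E(\Sigma')=\Per(\Sigma')-\int_{\Sigma'}h+|\Omega|$, and $\xi=\nu$ on $\partial\Sigma$. The divergence theorem gives
\begin{align*}
E(\Sigma')-E(\Sigma)&\ge\beta\Per(\Sigma';O)+\int(\chi_{\Sigma'}-\chi_\Sigma)(\dv\xi-h)\\
&\ge\beta\Per(\Sigma';O)-C\,|(\Sigma'\vartriangle\Sigma)\cap O| .
\end{align*}
The function $\chi_\Sigma$ is constant on each of the finitely many components of $O$. By the relative isoperimetric inequality, the right side is nonnegative when $|\Sigma'\vartriangle\Sigma|$ is small. $\blacksquare$

\section{Discussion}\label{sec:disc}

Vixie~\cite{V} contrasts two radii: $(n-1)/\lambda$, which comes from Allard's curvature bound~\cite{Al}, and $n/\lambda$, which reflects global minimality. Theorem~\ref{th:main} shows that the second can be recognized from curvature integrals alone. Theorem~\ref{th:local} adds a third radius, which is much larger in high dimensions.

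The closest predecessors of Theorem~\ref{th:main} are the planar inequalities of~\cite{BH,FKN} and their extension to all $p>1$ in~\cite{FKN2}. In the plane our argument gives a different proof for $p\ge2$. In $\R^3$, Miura~\cite{Mi} proved inequalities of Gage type for convex surfaces. Ferone, Nitsch and Trombetti~\cite{FNT} showed that, for $n>2$, a bound on the mean curvature does not bound the volume from below, even for embedded balls. Our extension reads the constant $2\pi$ of the planar problem as a total mean curvature and not as a topological invariant.

The expansion in Lemma~\ref{lem:key} is a local Steiner formula of the kind that defines the Hessian measures of semiconvex functions~\cite{CH}. For finite point sets, the sets $S_\epsilon(z)$ fill out the mixed Voronoi--Delaunay cells of Edelsbrunner~\cite{Ed}. What we add is the inequality obtained by discarding the centers with more than two nearest points, and the weight $\eta$ that makes it sharp.

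Theorem~\ref{th:local}(a) is related to do Carmo's question on stable hypersurfaces of constant mean curvature. The growth argument in its Step 3 is classical; see~\cite{AdC,INS}. Niu~\cite{N} recently proved, in every dimension, that a noncompact properly embedded constant mean curvature hypersurface of finite index in Euclidean space is minimal. We therefore claim no novelty for the qualitative fact that such stable boundaries cannot extend forever. The point here is the dependence on $n$, with singularities allowed, together with the example in (b).

Two questions remain open. Does Theorem~\ref{th:main} hold for $p=2$ and all smooth shapes when $n>3$? Is the logarithm in Theorem~\ref{th:local} necessary?

\begin{thebibliography}{99}

\bibitem{AdC} H. Alencar and M. do Carmo. Hypersurfaces of constant mean curvature with finite index and volume of polynomial growth. \emph{Arch. Math.} 60, 1993.

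\bibitem{Al} W. K. Allard. Total variation regularization for image denoising, I. Geometric theory. \emph{SIAM J. Math. Anal.} 39, 2007.

\bibitem{An} B. Andrews. Noncollapsing in mean-convex mean curvature flow. \emph{Geom. Topol.} 16, 2012.

\bibitem{B} S. Brendle. A sharp bound for the inscribed radius under mean curvature flow. \emph{Invent. Math.} 202, 2015.

\bibitem{BH} D. Bucur and A. Henrot. A new isoperimetric inequality for elasticae. \emph{J. Eur. Math. Soc.} 19, 2017.

\bibitem{CE} T. F. Chan and S. Esedo\={g}lu. Aspects of total variation regularized $L^1$ function approximation. \emph{SIAM J. Appl. Math.} 65, 2005.

\bibitem{CH} A. Colesanti and D. Hug. Hessian measures of semi-convex functions and applications to support measures of convex bodies. \emph{Manuscripta Math.} 101, 2000.

\bibitem{Ed} H. Edelsbrunner. Deformable smooth surface design. \emph{Discrete Comput. Geom.} 21, 1999.

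\bibitem{FKN} V. Ferone, B. Kawohl and C. Nitsch. The elastica problem under area constraint. \emph{Math. Ann.} 365, 2016.

\bibitem{FKN2} V. Ferone, B. Kawohl and C. Nitsch. Generalized elastica problems under area constraint. \emph{Math. Res. Lett.} 25, 2018.

\bibitem{FNT} V. Ferone, C. Nitsch and C. Trombetti. On the maximal mean curvature of a smooth surface. \emph{C. R. Math. Acad. Sci. Paris} 354, 2016.

\bibitem{G} M. E. Gage. An isoperimetric inequality with applications to curve shortening. \emph{Duke Math. J.} 50, 1983.

\bibitem{INS} S. Ilias, B. Nelli and M. Soret. On the entropies of hypersurfaces with bounded mean curvature. \emph{Math. Ann.} 364, 2016.

\bibitem{Ma} F. Maggi. \emph{Sets of Finite Perimeter and Geometric Variational Problems}. Cambridge University Press, 2012.

\bibitem{Mi} T. Miura. Geometric inequalities involving mean curvature for closed surfaces. arXiv:2004.01409.

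\bibitem{N} G. Niu. On do Carmo's question: the properly embedded case. arXiv:2611.08454.

\bibitem{S} L. Simon. \emph{Lectures on Geometric Measure Theory}. Australian National University, 1983.

\bibitem{V} K. R. Vixie. Some properties of minimizers for the Chan-Esedo\={g}lu $L^1$TV functional. arXiv:0710.3980.

\end{thebibliography}

\end{document}
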